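\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\bX}{\mathbf X}
\newcommand{\hB}{\hat B}
\newcommand{\hJ}{\hat J}
\newcommand{\hS}{\hat S}
\newcommand{\hC}{\hat C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Random hypergraphs with small codegrees:\\ Non-backtracking spectra beyond finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-backtracking matrix $B$ of a random hypergraph on $n$ vertices with independent hyperedges, in which each pair of vertices lies in at most $n^{-\varepsilon}$ hyperedges on average. Let $\rho$ bound the growth rate of the model. Under explicit conditions that rule out outliers from small subhypergraphs, we prove that the eigenvalues of $B$ outside the disk of radius $(1+o(1))\sqrt\rho$ are real and match those of the expected adjacency matrix one to one. For bounded hyperedge sizes, we also describe the additional outliers that appear without these conditions. The expected adjacency matrix may have any rank, the degrees may be unequal and range from bounded to polynomial, and the hyperedges may have polylogarithmic size. This extends the theorem of Stephan and Zhu to block models with polynomially many communities and to high-order walks, including Linial--Meshulam complexes of bounded expected degree. In their original model, the outliers are located up to $n^{-1/2+o(1)}$.
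\end{abstract}

\section{Introduction}

The non-backtracking matrix was proposed in \cite{Kr} for clustering sparse graphs, whose adjacency spectrum is dominated by vertices of high degree. Bordenave, Lelarge and Massouli\'e \cite{BLM} justified the proposal for the stochastic block model of mean degree $d$. Each eigenvalue of the expected adjacency matrix above the Kesten--Stigum threshold $\sqrt d$ produces one outlier, and the remaining eigenvalues have modulus at most $\sqrt d+o(1)$. McKenzie \cite{Mc} recently showed that this radius is attained.

For the hypergraph stochastic block model (HSBM), the same picture was predicted in \cite{An}. After the two-block detection result of Pal and Zhu \cite{PZ}, it was proved by Stephan and Zhu \cite[Theorem 1]{SZ}. They consider $q$-uniform hypergraphs with $r$ communities in which all vertices have expected degree $d$. They confine the bulk to radius $(1+o(1))\sqrt{(q-1)d}$ and locate the outliers up to $n^{-c}$ for an unspecified $c>0$. Fernandez, Stephan and Zhu \cite{FSZ} extended this to weighted non-uniform HSBMs. Both papers require equal expected degrees and fixed hyperedge sizes, and both remark that $r$ and $d$ may be polylogarithmic. For graphs, the general theorem of Stephan and Massouli\'e \cite{SM} applies when the rank and the degrees are $n^{o(1)}$.

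Low rank fails in several natural models. One is the block model with polynomially many communities, for which recovery from non-backtracking walks was studied in \cite{CMSW}. Another is specific to hypergraphs: a walk may move between $j$-sets of points instead of single points. For $j=q-1$ this is the walk on the faces of a Linial--Meshulam complex. Its mean matrix has polynomially many large eigenvalues even without any planted structure. The confinement results of \cite{GW,KR,LR} for these complexes concern the adjacency operator and need at least logarithmic degrees.

In this paper we describe the outliers of $B$ with no condition on the rank. The conditions on the rank and on the eigenvectors of the mean are replaced by an upper bound on the expected codegrees.

\subsection{Definitions and notations for hypergraphs}

A hypergraph $G=(V,H)$ consists of $V=[n]$ and a family $H$ of subsets of size at least $2$. Two members of the family may have the same vertex set. A \emph{walk} of length $k$ is a sequence $(x_0,e_1,x_1,\dots,e_k,x_k)$ in which $x_{t-1}\ne x_t$ both belong to $e_t$. It is \emph{non-backtracking} if $e_t\neq e_{t+1}$ for all $t$. Distances are measured by walks in $G$.

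The \emph{factor graph} joins each hyperedge to its vertices. Connectivity, cycles and forests refer to this graph. The \emph{cyclomatic number} of a connected graph is its number of edges, minus its number of nodes, plus one. For $F\subset H$, $V(F)$ is the union of the members of $F$. We write $\|\cdot\|$ for the Euclidean and operator norms.

\subsection{Non-backtracking operator for hypergraphs}

Each hyperedge $e$ carries a symmetric $n\times n$ matrix $W_e$. Its entries are $\pm w_e$ at the positions $(x,y)$ with $x\ne y$ in $e$, and $0$ elsewhere. In the \emph{unweighted} case, which is that of \cite{SZ}, all nonzero entries equal $1$.

\begin{definition}[Non-backtracking matrix]
Let $\vec H=\{x\to e: x\in e\in H\}$. The matrix $B$ is indexed by $\vec H$, with
\[B_{(x\to e),(y\to f)}=W_e(x,y)\,\ind_{f\ne e}.\]
\end{definition}

Put $S_{x,(y\to e)}=\ind_{x=y}$ and $J_{(x\to e),(y\to f)}=W_e(x,y)\ind_{e=f}$. Then $B=J(S^*S-I)$. The same matrices for a subfamily $F\subset H$ are written $B_F,S_F,J_F$.

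\subsection{Inhomogeneous random hypergraphs}

Let $\cE$ be a deterministic family of weighted hyperedges of sizes between $2$ and $q$. Let $\xi_e$, $e\in\cE$, be independent Bernoulli variables with means $p_e$, and let $H=\{e:\xi_e=1\}$. The \emph{mean matrix} is
\[M=\sum_{e\in\cE}p_eW_e,\]
with eigenvalues $\mu_1,\dots,\mu_n$. The codegree matrix $P$ and the variance matrix $\Gamma$ have zero diagonal and
\[P_{xy}=\sum_{e\ni x,y}p_e,\qquad \Gamma_{xy}=\sum_{e\ni x,y}p_ew_e^2\qquad(x\ne y).\]
In the unweighted case $M=P=\Gamma$. Fix $a\ge1$ and $\varepsilon\in(0,1/2)$, and set $\Lambda=(\log n)^a$.

\begin{assumption}[Small codegrees]\label{as}
We have $q\le\Lambda$ and $\Lambda^{-1}\le w_e\le1$. Moreover, $\kappa\in[n^{-1},n^{-\varepsilon}]$ and $\rho\in[1,n]$ satisfy
\begin{equation}\label{growth}
\max_{x,y}P_{xy}\le\kappa,\qquad \|\Gamma^k\ind\|_\infty\le\Lambda\rho^k\quad\text{for all }k\ge1.
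\end{equation}
\end{assumption}

The second inequality holds whenever $\rho$ bounds the row sums of $\Gamma$. It also holds for $\rho=\max(1,\|\Gamma\|)$ if $n\kappa\le\Lambda\rho$, since $(\Gamma^k\ind)_x\le\kappa\,\ind^*\Gamma^{k-1}\ind$. In the model of \cite{SZ}, $\rho=(q-1)d+O(1/n)$ and $\kappa=O(1/n)$.

Throughout, $n$ is large, and \emph{with high probability} (w.h.p.) means with probability $1-O(n^{-\varepsilon/2})$.

\section{Main results}

\subsection{Spectrum of the non-backtracking matrix}

Set $\delta_n=C_1(\log\log n)^2/\log n$. Here $C_1$ is a large constant depending on $a$ and $\varepsilon$, and also on $q$ in case (B) below.

\begin{theorem}[Spectrum of $B$]\label{main}
Suppose that Assumption \ref{as} and at least one of the following conditions hold.
\begin{itemize}
\item[(A)] $\kappa\le n^{-1/2-\varepsilon}$, and $\sum_{e\supset U}p_e\le n^{-1-\varepsilon}$ for every set $U$ of three vertices.
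\item[(B)] $q$ is fixed and $\rho\ge16q^4\lceil2/\varepsilon\rceil^2$.
\item[(C)] $\rho\ge\Lambda^{60}$.
\end{itemize}
Fix $\theta\in(0,\varepsilon/4)$. Then w.h.p.\ there is a set $\mathcal I$ with
\[\{i:|\mu_i|\ge(1+2\delta_n)\sqrt\rho\}\subset\mathcal I\subset\{i:|\mu_i|>\sqrt\rho\}\]
such that, counting algebraic multiplicities:
\begin{enumerate}
\item $B$ has real eigenvalues $(\lambda_i)_{i\in\mathcal I}$ satisfying $|\lambda_i-\mu_i|\le n^\theta\sqrt\kappa\,|\mu_i|$;
\item every other eigenvalue of $B$ has modulus at most $(1+\delta_n)\sqrt\rho$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the rank of $M$, its eigenvectors, or the gaps between its eigenvalues. Case (A) allows every $\rho\geq1$ and contains \cite[Theorem 1]{SZ}; see Corollary \ref{hsbm}.

For fixed $q$, only bounded $\rho$ remains. In that range small subhypergraphs, the tangles of Friedman \cite{Fr}, can create outliers. The next theorem shows that they are the only other source.

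\begin{theorem}[Outliers from tangles]\label{tangle}
Suppose that Assumption \ref{as} holds with $q$ fixed and $\rho$ bounded, and fix $\delta\in(0,1)$. W.h.p.\ there is $F\subset H$, whose components have at most $\log n$ hyperedges and cyclomatic number at most $q\lceil2/\varepsilon\rceil$, with the following property. Let $\mathcal U$ be the union of the open disks of radius $1/\log n$ around the eigenvalues of $M\oplus B_F$.
\begin{enumerate}
\item Every eigenvalue of $B$ of modulus at least $(1+\delta)\sqrt\rho$ lies in $\mathcal U$.
\item Each component of $\mathcal U$ contained in $\{|\lambda|>(1+\delta)\sqrt\rho\}$ contains equally many eigenvalues of $B$ and of $M\oplus B_F$.
\end{enumerate}
\end{theorem}

\subsection{Eigenvector overlaps}

\begin{theorem}[Eigenvector overlaps]\label{vec}
In the setting of Theorem \ref{main}, let $q$ be fixed and $\rho\le\Lambda$. There is $c>0$ such that w.h.p.\ the following holds for every real eigenvector $\zeta$ of $B$ whose eigenvalue satisfies $|\lambda|>(1+\delta_n)\sqrt\rho$. The vector $u=S\zeta$ can be scaled so that $v=Mu/\lambda$ has norm $1$. Then $\|Mv-\lambda v\|\le n^{-c}$, and
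\[\frac{\langle u,v\rangle}{\|u\|}=\Big(1+\lambda^{-2}\sum_{e}p_e\sum_x\psi_x\,(W_ev)_x^2\Big)^{-1/2}+O(n^{-c}),\qquad \psi=(I-\Gamma/\lambda^2)^{-1}\ind.\]
\end{theorem}

For an unweighted $q$-uniform model with $M\ind=\rho\ind$, we have $\sum_ep_eW_e^2=(q-2)M+\rho I$. The squared overlap is then $(1-\rho/\lambda^2)/(1+(q-2)/\lambda)+o(1)$. This is the formula of \cite[Theorem 2]{SZ}, now valid for all outliers at once, however many there are.

\subsection{Block models and high-order walks}

The models below are unweighted unless stated otherwise. In the HSBM, each vertex has a type $\sigma(x)\in[r]$, the types have proportions $\pi_i$, and a $q$-set $e$ is kept with probability $\mathsf p_{\sigma(e)}/\binom n{q-1}$, where $\mathsf p$ is a symmetric tensor. Put
\[Q_{ij}=\pi_j\sum_{k\in[r]^{q-2}}\mathsf p_{ijk}\,\pi_{k_1}\cdots\pi_{k_{q-2}}.\]

\begin{corollary}[HSBM with unequal degrees]\label{hsbm}
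Fix $q,r,\mathsf p$ and $\theta>0$. Let $\nu_i$ be the eigenvalues of $(q-1)Q$, and suppose that the largest satisfies $\nu_1\ge1$. W.h.p., each $\nu_i$ with $|\nu_i|\ge(1+3\delta_n)\sqrt{\nu_1}$ gives a real eigenvalue $\nu_i+O(n^{-1/2+\theta})$ of $B$, and all other eigenvalues have modulus at most $(1+4\delta_n)\sqrt{\nu_1}$.
\end{corollary}

\begin{proof}
For $x\neq y$, $M_{xy}=(q-1)Q_{\sigma(x)\sigma(y)}/(n\pi_{\sigma(y)})+O(n^{-2})$. So the spectrum of $M$ consists of the $\nu_i$ and zeros, up to $O(1/n)$. Expected codegrees are $O(n^{-1})$ for pairs and $O(n^{-2})$ for triples. Apply case (A) with $\rho=\max(1,\|M\|)$.
\end{proof}

The same proof covers the weighted non-uniform HSBM of \cite{FSZ}, without equal degrees, provided that $\|\Gamma\|\ge1$ once the largest weight is scaled to have modulus $1$.

Next, split $V$ into $r$ communities of size $N=n/r$. For $t\in(0,1]$ and $|e|=q$, let
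\begin{equation}\label{many}
p_e=d(1-t)\binom{n-1}{q-1}^{-1}+dt\binom{N-1}{q-1}^{-1}\ind\{e\text{ lies in one community}\},\qquad\rho=(q-1)d.
\end{equation}

\begin{corollary}[Many communities]\label{manycor}
Fix $c>0$, let $q,d\le\Lambda$, and suppose that $\rho t^2\ge1+c$. Assume either that $r\le n^{1/2-c}$, or that $r\le n^{1-c}$ with $q$ fixed and $d\ge d_0(q,c)$. W.h.p., $B$ has one eigenvalue $\rho+o(1)$ and $r-1$ eigenvalues $\rho t+o(1)$, all real. The others have modulus at most $(1+\delta_n)\sqrt\rho$.
\end{corollary}

\begin{proof}
The rows of $M$ sum to $\rho$. Its other eigenvalues are $\rho t+O(\rho/n)$, with multiplicity $r-1$, and $O(\rho/N)$. Expected codegrees are $O(\rho/N)$ for pairs and $O(q\rho/N^2)$ for triples. Apply (A) or (B).
\end{proof}

\begin{example}[The exponent $1/2$ is sharp]
In \eqref{many}, take $q=4$, $d=t=1$ and $r\asymp n^\alpha$ with $1/2<\alpha<1$. In one community, count the components formed by two hyperedges that share three vertices. This count has mean of order $1/N$ and second factorial moment $O(N^{-2})$, so it is positive with probability of order $1/N$. The communities are independent and $r\gg N$. Hence such a component exists with probability tending to $1$. It gives $B$ the eigenvalue $2>\sqrt3=\sqrt\rho$, although every eigenvalue of $M$ is $3$ or $o(1)$.
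\end{example}

Finally, fix $1\le j<q$ and keep each $q$-subset of $[N]$ with probability $p=d/\binom{N-j}{q-j}$. Take the $n=\binom Nj$ subsets of size $j$ as vertices, and regard each kept $q$-set as the hyperedge formed by its $j$-subsets. Let $B^{(j)}$ be the resulting non-backtracking matrix. For $j=1$ this is the Erd\H os--R\'enyi case of \cite{SZ}.

\begin{corollary}[High-order walks]\label{high}
Fix $c>0$ and let $d_0(q,c)\le d\le N^{1-c}$. W.h.p., for each $0\le i<j$, the matrix $B^{(j)}$ has $\binom Ni-\binom N{i-1}$ real eigenvalues equal to
\[(1+o(1))\,d\Big(\binom{q-i}{j-i}-1\Big).\]
All its other eigenvalues have modulus at most $(1+\delta_n)\sqrt{d\big(\binom qj-1\big)}$.
\end{corollary}

\begin{proof}
We have $M=pUU^*-dI$, where $U$ is the inclusion matrix of $j$-sets in $q$-sets. The eigenvalues of $UU^*$ are $\binom{q-i}{j-i}\binom{N-j-i}{q-j}$, with multiplicities $\binom Ni-\binom N{i-1}$, for $0\le i\le j$ \cite{Wi}. For $i=j$ this gives an eigenvalue $O(d/N)$ of $M$. The rows of $M$ sum to $\rho=d(\binom qj-1)$, and $\kappa=O(d/N)$. Apply (B), with $d_0$ so large that $d>2\sqrt\rho$.
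\end{proof}

For $q=j+1$ we may also use orientations. Let $W_e$ be the off-diagonal part of $-\partial e\,(\partial e)^*$, where $\partial$ is the simplicial boundary map. Then $M=dI-p\,\partial\partial^*$, whose eigenvalues are $d$, with multiplicity $\binom{N-1}{j-1}$, and $-pj$. In the same range of $d$, the oriented Linial--Meshulam complex therefore has exactly $\binom{N-1}{j-1}$ outliers, all equal to $(1+o(1))d$. Its other eigenvalues have modulus at most $(1+\delta_n)\sqrt{jd}$.

\subsection{Discussion}

\paragraph{Sharpness} The radius $\sqrt\rho$ cannot be lowered in general, by \cite{Mc}. The error in Corollary \ref{hsbm} has the order of the fluctuations of the average degree, up to $n^\theta$. We have not optimized $\delta_n$ or the constants in (B) and (C). In particular, the least admissible $d_0$ in Corollary \ref{high} remains open.

\paragraph{Possible extensions} Our weights are deterministic and bounded below, so the random weights of \cite{SM} are not covered. We also do not turn Theorem \ref{vec} into a clustering guarantee for polynomially many communities.

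\subsection{Proof overview and technical novelties}

The proofs in \cite{BLM,SZ,FSZ,SM} build one approximate eigenvector per outlier, and their errors grow with the rank. We subtract the whole matrix $M$ at once. Section \ref{prel} defines a centered operator $\hB$ with an exact factorization $\det(I-zB)=\det(I-z\hB)\det(I-zM\Phi(z))$. Section \ref{struct} states that the first factor does not vanish and that $\Phi\approx I$, in operator norm, on the informative eigenspaces. Section \ref{pf} deduces the theorems. Section \ref{dec} expands $\Phi$ at the first repeated hyperedge. Sections \ref{loc} and \ref{pfprop} remove the short cycles and put them back by a resolvent identity. The trace estimates are in Appendix \ref{app}.

Several ingredients come from earlier work. Locating outliers through a determinant is standard for finite rank perturbations \cite{BN,Tao}, and other centered non-backtracking matrices appear in \cite{FM,BBK}. Trace bounds for centered self-avoiding sums go back to \cite{Ma} and, for hypergraphs, to \cite{PZ}. Our enumeration on factor graphs is a variant of those in \cite{BLM,SZ}, and case (C) is close in spirit to \cite{BBK}. We also use decoupling by a random partition \cite{BT} and the disjointness argument of \cite{ET}.

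\section{Preliminaries}\label{prel}

Assumption \ref{as} is in force from now on. We write $x\lesssim y$ if $x\le(\log n)^Cy$. The constant $C$ depends only on the fixed parameters, and never on $C_1$, on a length $k$, or on $z$.

We have $|M_{xy}|\le P_{xy}$ and $p_e\le\kappa$, and the row sums of $P$ are at most $\Lambda^3\rho$. By the Chernoff bound, w.h.p.
\begin{equation}\label{deg}
\text{every vertex lies in at most }10\Lambda^3\rho\text{ hyperedges of }H.
\end{equation}
On $\mathbb C^{\vec H}\oplus\mathbb C^V$, define
\[\hS=(S,\ \sqrt\rho\,I),\qquad \hJ=J\oplus(-M/\rho),\qquad\hC=\hS^*\hS-(I\oplus0),\qquad\hB=\hJ\hC.\]
Write $\hJ=\sum_{e\in\cE}\hJ_e$, where $\hJ_e$ is the direct sum of the block of $J$ at $e$ (zero if $e\notin H$) and $-p_eW_e/\rho$. On \eqref{deg}, $\|\hS\|\lesssim\sqrt\rho$, and every partial sum of the $\hJ_e$ has norm $\lesssim1$.

Let $\iota_V$ be the inclusion of $\mathbb C^V$, so that $\hC\iota_V=\sqrt\rho\,\hS^*$. Define the rational function
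\[\Phi(z)=\rho^{-1/2}\hS(I-z\hB)^{-1}\iota_V .\]
Near $0$ it equals $I+\sum_{k\ge1}z^k\hat A_k$, where $\hat A_k=\hS\hB^{k-1}\hJ\hS^*$. Each $\hat A_k$ is real symmetric, and hence so is $\Phi(z)$ for real $z$.

\begin{lemma}\label{det}
If $I-z\hB$ is invertible, then
\[\det(I-zB)=\det(I-z\hB)\det(I-zM\Phi(z)).\]
If moreover $zB\zeta=\zeta\ne0$, then $u=S\zeta$ and $v=zMu$ satisfy $v\ne0$ and $u=\Phi(z)v$.
\end{lemma}

\begin{proof}
The matrix $B^\circ=(J\oplus0)\hC$ is block triangular with diagonal blocks $B$ and $0$, and
\[I-zB^\circ=I-z\hB-z\rho^{-1/2}\iota_VM\hS.\]
Taking determinants gives the first claim. Applying both sides to $(\zeta,0)$ gives $(I-z\hB)(\zeta,0)=\rho^{-1/2}\iota_Vv$, which is the second.
\end{proof}

We will use the Woodbury identity in the following form. Let $\mathcal J=\mathcal J_0+\iota\mathcal J_1\iota^*$, where $\iota$ is a coordinate inclusion. Suppose that $R=(I-z\mathcal J_0\mathcal C)^{-1}$ exists, and put $\Psi=I-z\mathcal J_1\iota^*\mathcal CR\iota$. Then
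\begin{equation}\label{wood}
\det(I-z\mathcal{JC})=\det(I-z\mathcal J_0\mathcal C)\det\Psi,\qquad(I-z\mathcal{JC})^{-1}=R+zR\iota\Psi^{-1}\mathcal J_1\iota^*\mathcal CR,
\end{equation}
the latter when $\Psi$ is invertible.

\begin{definition}[Mixed walk]
A \emph{mixed walk} is a walk in $\cE$ whose steps are each marked \emph{real} or \emph{virtual}. Real steps must use hyperedges of $H$, and two consecutive real steps must use different hyperedges. Step $t$ has weight $W_{e_t}(x_{t-1},x_t)$, multiplied by $-p_{e_t}$ if it is virtual.
\end{definition}

For a word $\be=(e_1,\dots,e_k)\in\cE^k$, put $\hJ_\be=\hJ_{e_1}\hC\hJ_{e_2}\cdots\hC\hJ_{e_k}$ and $W_\be=W_{e_1}\cdots W_{e_k}$. Then $\sum_\be\hJ_\be=\hB^{k-1}\hJ$. The entries of $\hJ_\be$ are sums, over mixed walks along $\be$, of the product of the step weights. The row index is $x_0\to e_1$ if the first step is real. It is $x_0$, with an extra factor $\rho^{-1/2}$, if that step is virtual. The last step determines the column in the same way.

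Let $\omega(\be)$ be the sum, over the admissible markings of $\be$, of $\prod_{t\text{ virtual}}(-p_{e_t})$. Split it as $\omega^++\omega^-$ according to whether the last step is real or virtual. Then $\hS\hJ_\be\hS^*=\omega(\be)W_\be$. Call a word \emph{simple} if its letters are distinct, and define $X_0=I$ and
\[\bX_k=\sum_{\be\in\cE^k\text{ simple}}\hJ_\be,\qquad X_k=\hS\bX_k\hS^*=\sum_{\be\in\cE^k\text{ simple}}\ \prod_{t=1}^k(\xi_{e_t}-p_{e_t})\,W_\be .\]

\section{Spectral structure of the matrix $\hB$}\label{struct}

Let $\mathbb D_\delta=\{z:|z|(1+\delta/2)\sqrt\rho\le1\}$. The first proposition controls the bulk.

\begin{proposition}\label{res}
(i) In the setting of Theorem \ref{main}, w.h.p.\ for all $z\in\mathbb D_{\delta_n}$,
\begin{equation}\label{resb}
I-z\hB\text{ is invertible and }\|\hS(I-z\hB)^{-1}\|\lesssim\sqrt\rho.
\end{equation}
(ii) In the setting of Theorem \ref{tangle}, w.h.p.\ there are a family $F$ with components as described there and a polynomial $\varphi$ without zeros in $\mathbb D_\delta$ such that the following holds. If $z\in\mathbb D_\delta$ and $1/z$ is at distance at least $1/\log n$ from the spectrum of $B_F$, then \eqref{resb} holds and
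\[\det(I-z\hB)=\varphi(z)\det(I-zB_F)\det(I-\Omega_1(z)),\]
where $\Omega_1$ is continuous on this set and $\|\Omega_1\|\le1/2$.
\end{proposition}

The second proposition controls $\Phi$ on the large eigenvalues of $M$. Put
\[K=\lceil(\log n)^3\rceil,\qquad X(z)=\sum_{k<K}z^kX_k,\qquad D=M(M^2+\rho I)^{-1/2}.\]
Also let $\Sigma_0=I$ and $\Sigma_k=\sum_ep_eW_e\diag(\Gamma^{k-1}\ind)W_e$ for $k\geq1$, so that $\|\Sigma_k\|\lesssim\rho^k$.

\begin{proposition}\label{iso}
Fix $\theta>0$. W.h.p., at every $z\in\mathbb D_{2/\log n}$ where \eqref{resb} holds, the matrix $E=\Phi(z)-I$ satisfies
\[\|E\|\lesssim1,\qquad\|DED\|\le n^\theta\sqrt\kappa,\qquad\|D(\Phi(z)-X(z))\|\le n^\theta\sqrt\kappa.\]
If $q$ is fixed and $\rho\le\Lambda$, then also $\|M(X(z)^2-\sum_{k\ge0}z^{2k}\Sigma_k)M\|\lesssim n^{-\varepsilon/(4q)}$.
\end{proposition}

\section{Proof of Theorems \ref{main}, \ref{tangle} and \ref{vec}}\label{pf}

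\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{iso} with $\theta/2$, set $\eta=n^\theta\sqrt\kappa$, and let $z\in\mathbb D_{\delta_n}$.

\emph{Removing the small eigenvalues of $M$.} Let $\Pi$ be the spectral projection of $M$ on $\{|\mu|\ge\sqrt\rho/2\}$. Put $M_0=M(I-\Pi)$ and $\Xi=zM_0(I-zM_0)^{-1}$. Each of $\Pi$ and $\Xi$ is the product of $D$ and a function of $M$ of norm at most $3$. Hence $\|(\Xi E)^2\|\le9\|DED\|\|E\|=o(1)$, and
\[(I-\Xi E)^{-1}=(I+\Xi E)\big(I-(\Xi E)^2\big)^{-1}\]
has norm $\lesssim1$. In particular, $I-zM_0\Phi=(I-zM_0)(I-\Xi E)$ is invertible. Since $\Pi\Xi=0$ and $M_0\Pi=0$, we have $\Pi\Phi(I-zM_0\Phi)^{-1}\Pi=\Pi+Z(z)$, where
\[Z(z)=\Pi E(I-\Xi E)^{-1}\Pi=\Pi E\Pi+\Pi E(I-\Xi E)^{-1}\,\Xi E\Pi.\]
The last expression gives $\|Z\|\le\eta$. The function $Z$ is holomorphic. It is real symmetric for real $z$, because $E(I-\Xi E)^{-1}=(I-E\Xi)^{-1}E$.

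Let $M_1$ be the restriction of $M$ to the range of $\Pi$. Then
\[\det(I-zM\Phi)=\det(I-zM_0\Phi)\,\det M_1\,\det T(z),\qquad T(z)=M_1^{-1}-zI-zZ(z).\]
By Lemma \ref{det}, the eigenvalues of $B$ of modulus greater than $(1+\delta_n)\sqrt\rho$ are, with multiplicity, the inverses of the zeros of $\det T$ in the disk $\mathbb D'=\{|z|(1+\delta_n)\sqrt\rho<1\}$.

\emph{The zeros are real.} Cauchy's estimate gives $\|(zZ)'\|=O(\eta/\delta_n)\le1/2$ on $\mathbb D'$. Suppose that $T(z)v=0$ with $\|v\|=1$, and let $s=\operatorname{Re}z$. Taking imaginary parts in $v^*T(z)v=0$ gives
\[|\operatorname{Im}z|\le\|zZ(z)-sZ(s)\|\le|\operatorname{Im}z|/2.\]
Thus $z$ is real.

\emph{Counting the zeros.} For real $z\in\mathbb D'$, let $f_i(z)$ be the eigenvalues of $T(z)$, in the same order as the eigenvalues $1/\mu_i$ of $M_1^{-1}$. By Weyl's inequality, $f_i(z)+z$ is $\frac12$-Lipschitz and
\[|f_i(z)+z-1/\mu_i|\le\eta|z|.\]
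So $f_i$ has at most one zero $z_i$, and near it $|f_i(z)|$ is comparable to $|z-z_i|$. The order of a zero of $\det T=\prod_if_i$ is therefore the number of $f_i$ vanishing there.

Let $\mathcal I$ be the set of $i$ for which $z_i$ exists, and put $\lambda_i=1/z_i$. The last display gives $|\lambda_i-\mu_i|\le\eta|\mu_i|$. Since $\eta=o(\delta_n)$, this implies $|\mu_i|>\sqrt\rho$. Conversely, if $|\mu_i|\ge(1+2\delta_n)\sqrt\rho$, then $f_i$ changes sign between the points $(1\pm2\eta)/\mu_i$ of $\mathbb D'$, so $i\in\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tangle}]
Let $\lambda\notin\mathcal U$ with $|\lambda|\ge(1+\delta)\sqrt\rho$, and put $z=1/\lambda$. The matrix $M(\lambda I-M)^{-1}$ is $D$ times a function of $M$ of norm $\lesssim1$. By Proposition \ref{iso}, $\Omega_2=M(\lambda I-M)^{-1}E$ satisfies $\|\Omega_2^2\|=o(1)$. Lemma \ref{det} and Proposition \ref{res} give
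\[\frac{\det(I-zB)}{\varphi(z)\det(I-zB_F)\det(I-zM)}=\det(I-\Omega_1)\det(I-\Omega_2)=\exp\Big(-\sum_{k\ge1}\frac{\tr\Omega_1^k+\tr\Omega_2^k}k\Big).\]
This is nonzero, which proves the first claim. It also shows that the rational function on the left has a continuous logarithm on the boundary of each component in the second claim. The argument principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vec}]
Let $z=1/\lambda$. By Lemma \ref{det}, $v\neq0$ and $u=\Phi(z)v$, so $\|u\|\lesssim1$ once $\|v\|=1$. Since $\rho\le\Lambda$, the matrix $M$ is $D$ times a function of $M$ of norm $\lesssim1$. Recall that $v=zMu$. Proposition \ref{iso} then shows that each of
\[\lambda v-Mv=MEv,\qquad\langle u,v\rangle-1=v^*Ev,\qquad u-X(z)v\]
has norm $O(n^{-c})$. Its last statement gives $\|u\|^2=\sum_{k\ge0}z^{2k}v^*\Sigma_kv+O(n^{-c})$, after decreasing $c$. This sum is the expression in parentheses in the theorem.
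\end{proof}

\section{Matrix decomposition and operator norm bounds}\label{dec}

A \emph{lasso} is a word that is not simple but becomes simple when its last letter is deleted. Let $Y_k=\hS\sum_\be\hJ_\be$, the sum being over the lassos of length $k$.

\begin{lemma}\label{expand}
If $I-z\hB$ is invertible, then
\[\Phi(z)=X(z)+\Big(\sum_{k=2}^Kz^kY_k+z^K\hS\bX_K\Big)(I-z\hB^*)^{-1}\hS^*.\]
\end{lemma}

\begin{proof}
Apart from the simple words of length less than $K$, every word has exactly one prefix that is either a lasso of length at most $K$ or simple of length $K$. For small $z$, summing over all continuations of this prefix multiplies its contribution by $\sum_{i\ge0}(z\hC\hJ)^i=(I-z\hB^*)^{-1}$. Both sides of the identity are rational in $z$.
\end{proof}

\begin{proposition}\label{norms}
Fix $\theta>0$. W.h.p., for all $1\le k\le K$ and $0\le l\le K$,
\begin{align}
\|\bX_k\|&\lesssim\rho^{k/2},\label{n1}\\
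\|DX_kD\|&\lesssim\sqrt\kappa\,\rho^{k/2},\label{n2}\\
\|DY_k\|&\lesssim n^\theta\sqrt\kappa\,\rho^{(k-1)/2},\label{n3}\\
\|\hat A_k\|&\lesssim\rho^{k/2}&&\text{if }\rho\ge\Lambda^{60},\label{n4}\\
\|M(X_kX_l-\ind_{k=l}\Sigma_k)M\|&\lesssim n^{-\varepsilon/(4q)}\rho^{(k+l)/2}&&\text{if $q$ is fixed and }\rho\le\Lambda.\label{n5}
\end{align}
\end{proposition}

The proof is in Appendix \ref{app}.

\begin{proof}[Proof of Proposition \ref{iso}]
The bound on $E$ follows from \eqref{resb} and the definition of $\Phi$. We have $(|z|\sqrt\rho)^K\le\exp(-(\log n)^2/2)$, so by \eqref{n1} the term with $\bX_K$ in Lemma \ref{expand} is negligible. The last factor in that lemma is the transpose of the matrix in \eqref{resb}. Hence \eqref{n3}, with $\theta/2$, bounds $D(\Phi-X(z))$. Adding \eqref{n2} over $k$ bounds $DED$. The last claim follows by summing \eqref{n5} and its transpose.
\end{proof}

\section{Local analysis}\label{loc}

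In this section $\rho\le\Lambda^{60}$. We set $g=1$ in case (A), and $g=q\lceil2/\varepsilon\rceil$ in case (B) and in Theorem \ref{tangle}. Put
\[\Delta=\Lambda^{70},\qquad L=\Big\lfloor\frac{\varepsilon\log n}{40\log\Delta}\Big\rfloor,\qquad\ell=\Big\lfloor\frac L{10g^2}\Big\rfloor.\]
Thus $\Delta^L\le n^{\varepsilon/40}$, and $\ell$ has order $\log n/\log\log n$. For $x\neq y$, let $A_{xy}$ count the hyperedges of $H$ containing both vertices, and put $A_{xx}=0$. On \eqref{deg}, the row sums of $I+A+P$ are at most $\Delta$. So a ball of radius $k$ has at most $\Delta^k$ vertices.

\subsection{Isolating the short cycles}

A \emph{witness} for a vertex $y$ is a connected family of at most $L$ hyperedges of $H$ that covers $y$ and contains a cycle.

\begin{lemma}\label{cyc}
The expected number of witnesses for a given vertex is at most $\kappa\Delta^{2L}$. W.h.p., every connected family of at most $L$ hyperedges of $H$ has cyclomatic number at most $g$.
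\end{lemma}

\begin{proof}
List the family, starting with a hyperedge through $y$, so that the $i$-th member meets the union of the previous ones in $j_i\ge1$ vertices. The cyclomatic number is $\sum_{i\ge2}(j_i-1)$. That union has at most $qL\leq\Lambda^2$ vertices. So the sum of $p_e$ over the choices of the $i$-th member is at most $\Delta$. It is at most $\Delta\kappa$ if $j_i\ge2$, and in case (A) at most $\Delta n^{-1-\varepsilon}$ if $j_i\ge3$. There are at most $\Delta^L$ sequences $(\min(j_i,3))_i$. This proves the first claim.

Summing over $y$, the second claim fails with probability at most $n\Delta^{2L}(\kappa^2+n^{-1-\varepsilon})$ in case (A), and at most $n\Delta^{2L}\kappa^{\lceil2/\varepsilon\rceil}$ otherwise.
\end{proof}

We construct $F$ greedily, starting from $F=\emptyset$. An \emph{ear} is a walk in $H\setminus F$ of length between $1$ and $\ell$, with distinct hyperedges, that is closed or has both ends in $V(F)$. As long as an ear exists, add its hyperedges to $F$.

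\begin{lemma}\label{ears}
On the event of Lemma \ref{cyc}, the final family $F$ has the following properties.
\begin{enumerate}
\item A non-backtracking walk in $H\setminus F$ of length between $1$ and $\ell$ has distinct hyperedges and does not have both ends in $V(F)$.
\item Each component of $F$ has at most $2g\ell$ hyperedges and cyclomatic number between $1$ and $g$.
\item $\|B_F\|\le2gq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $e_s=e_t$ with $t-s\ge2$ minimal. The part of the walk from $x_s$ to $x_{t-1}$, closed through $e_s$ if these vertices differ, is an ear. This is impossible. So the hyperedges are distinct, and the walk would itself be an ear if both its ends were in $V(F)$.

(2) We show by induction that a component made of $s$ ears has cyclomatic number $c$ with $s\le2c-1$ and $c\le g$. Suppose that a new ear meets $t$ components, with cyclomatic numbers $c_i\geq1$. If it is closed or has both ends in one component, the new cyclomatic number is at least $1+\sum c_i$. Otherwise it is at least $\sum c_i$, and $t\ge2$. In both cases $s\le2c-1$ is preserved.

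The ear together with $\min(t,g+1)$ of these components is connected. It has at most $5g^2\ell\le L$ hyperedges and cyclomatic number at least $\min(t,g+1)$. Lemma \ref{cyc} gives $t\le g$, and then $c\le g$.

(3) Each hyperedge of $F$ has two vertices of degree at least $2$ in $F$. Delete the vertices of degree $1$ from the factor graph of a component. The result has minimum degree at least $2$ and $\sum(\deg-2)\le2g-2$. So all vertex degrees in $F$ are at most $2g$, and $\|B_F\|\le\|J_F\|\|S_F^*S_F-I\|\le2gq$.
\end{proof}

\subsection{Virtual steps avoid the short cycles}

For $i=1,2$, let $V_i$ be the set of vertices within distance $i\ell$ of $V(F)$. Call a mixed walk \emph{rare} if it has a virtual step and, in addition, visits $V_1$ or repeats a hyperedge. Let $R_k(x,y)$ be the sum of $\prod_{t\text{ virtual}}p_{e_t}$ over the rare walks of length $k$ from $x$ to $y$.

\begin{lemma}\label{rare}
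W.h.p., $\|R_k\|\le n^{-\varepsilon/4}$ for all $k\le\ell$.
\end{lemma}

\begin{proof}
We first show that w.h.p.
\begin{equation}\label{thin}
\max_x\sum_{y\in V_2}P_{xy}\le\kappa\Delta^{5L}.
\end{equation}
Fix $x$ and put $s=\lceil3\Delta^{2L+1}\rceil$. Let $\mathcal N$ be the sum of $\prod_{i\le s}P_{xy_i}$ over all $y_1,\dots,y_s$ and all choices of hyperedge-disjoint witnesses for them. By independence and Lemma \ref{cyc}, $\E\mathcal N\le(\kappa\Delta^{2L+1})^s$. So $\mathcal N<(s\kappa)^s$ for all $x$, except with probability $n3^{-s}$.

Now pick $y\in V_2$ maximizing $P_{xy}$, discard all vertices within distance $2L$ of it, and repeat. Every vertex of $V_2$ has a witness by Lemma \ref{ears}, and those of the picked vertices are disjoint. If the picked $P_{xy}$ summed to $2s\kappa$ or more, then $P_{xy}\le\kappa$ would give $\mathcal N\ge(s\kappa)^s$. Hence $\sum_{y\in V_2}P_{xy}\le2s\kappa\Delta^{2L}$, proving \eqref{thin}.

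The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Writing $I_2$ for the coordinate projection on $V_2$, we obtain $\|PI_2\|\le\sqrt\kappa\Delta^{3L}$.

If a rare walk visits $V_1$, the virtual step nearest in time to that visit has an end in $V_2$. These walks are thus dominated entrywise by
\[\sum_{t=1}^k(A+P)^{t-1}(PI_2+I_2P)(A+P)^{k-t},\]
which has norm at most $\sqrt\kappa\Delta^{4L}$.

Any other rare walk has no real step in $F$, and has $e_s=e_t$ for some $s<t$. By Lemma \ref{ears}(1), one of the steps $s,\dots,t$ is virtual. If one of $s+1,\dots,t$ is virtual, the last such step ends within distance $\ell$ of $e_s$. Otherwise step $s$ is virtual, and in the reversed walk it ends in the hyperedge $e_t$, which was used earlier.

So, up to reversal, some virtual step ends within distance $\ell$ of an earlier hyperedge. Given the past, such steps have total weight at most $kq\Delta^\ell\kappa$. The matrix of these walks has row sums at most $k^2q\Delta^{2\ell}\kappa$ and column sums at most $\Delta^\ell$. Altogether $\|R_k\|\le\sqrt\kappa\Delta^{5L}\le n^{-\varepsilon/4}$.
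\end{proof}

\section{Proof of Proposition \ref{res}}\label{pfprop}

Let $\delta=\delta_n$ in part (i), and let $\delta$ be the given constant in part (ii). Put $\varrho=(1+\delta/4)\sqrt\rho$, so that $|z|\varrho\le1-\delta/6$ on $\mathbb D_\delta$.

\subsection{Large degrees}

Suppose that $\rho\ge\Lambda^{60}$. The matrix $J^\circ=J\oplus0$ has norm at most $q\le\sqrt\rho$. From $\hB=\hJ\hS^*\hS-J^\circ$ we get
\[\hS\hB^k=\hat A_k\hS-\hS\hB^{k-1}J^\circ,\qquad\hB^k=\hJ\hS^*\,\hS\hB^{k-1}-J^\circ\hB^{k-1}.\]
Iterating these identities and using \eqref{n4}, both $\|\hS\hB^k\|$ and $\|\hB^k\|$ are $\lesssim\rho^{(k+1)/2}$ for $k\le K$. In particular $\|\hB^K\|\le n\rho^{K/2}\le\varrho^K$. Hence $\|\hS\hB^k\|\lesssim\sqrt\rho\,\varrho^k$ for every $k$, and the Neumann series gives \eqref{resb}. From now on $\rho\le\Lambda^{60}$, so $\|\hS\|,\|\hC\|\lesssim1$.

\subsection{Removing $F$}

Let $\iota$ be the inclusion of the coordinates $x\to e$ with $e\in F$. Put $\hJ'=\hJ-\iota J_F\iota^*$ and $\hB'=\hJ'\hC$, and let $k\le\ell$. The contribution of any set of rare walks to $\hB^{k-1}\hJ$ is dominated entrywise by $\hS^*R_k\hS$, which has norm $o(1)$.

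Apply \eqref{n1} to the model in which the entries of each $W_e$ are replaced by their absolute values, and keep only the rows whose vertex is in $V_1$. In these rows, every walk with a virtual step is rare. Let $\mathbf T_k$ be the nonnegative matrix that sums the remaining walks, which are entirely real, have distinct hyperedges and start in $V_1$. It follows that $\|\mathbf T_k\|\lesssim\rho^{k/2}$.

The matrix $(\hB')^{k-1}\hJ'$ sums the mixed walks with no real step in $F$. We compare it with $\bX_k$. A walk counted only in the former repeats a hyperedge, and is rare by Lemma \ref{ears}(1). A walk counted only in $\bX_k$ has a real step in $F$, so it is rare or is counted in $\mathbf T_k$. The difference is therefore dominated by $\mathbf T_k+\hS^*R_k\hS$. This gives $\|(\hB')^k\|\lesssim\rho^{k/2}$ for $k\le\ell$.

If $C_1$ is large, it follows that $\|(\hB')^\ell\|\le\varrho^\ell$. Hence
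\begin{equation}\label{trim}
\|(\hB')^k\|\lesssim\varrho^k\quad(k\ge0),\qquad\|(I-z\hB')^{-1}\|\lesssim1\quad(z\in\mathbb D_\delta).
\end{equation}

\subsection{Putting $F$ back}

Apply \eqref{wood} with $\mathcal J_0=\hJ'$, $\mathcal J_1=J_F$ and $\mathcal C=\hC$. Since $\hC\iota=\hS^*S_F-\iota$ and $\hJ'\iota=0$, we find
\[\Psi=I-zB_F-zJ_FE_F,\qquad E_F=\sum_{k\ge1}z^kS_F^*\hS(\hB')^{k-1}\hJ'\hS^*S_F.\]
For $k\le\ell$, the walks in this sum have both ends in $V(F)$ and no real step in $F$. They are rare by Lemma \ref{ears}(1). For $k>\ell$ we use \eqref{trim}. Thus
\[\|E_F\|\lesssim n^{-\varepsilon/4}+e^{-\delta\ell/6}.\]
This is below any prescribed negative power of $\log n$ when $C_1$ is large. It therefore suffices to prove, at the relevant points $z$, that
\begin{equation}\label{BF}
\|(I-zB_F)^{-1}\|\lesssim1.
\end{equation}
Indeed, \eqref{wood} then gives the proposition with $\varphi(z)=\det(I-z\hB')$ and $\Omega_1=z(I-zB_F)^{-1}J_FE_F$. As $B_F$ is block diagonal, we may assume that $F$ is connected. Then $B_F$ has dimension $\lesssim1$.

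\emph{Case (A).} The factor graph has one cycle. So at most three non-backtracking walks of a given length join two given vertices: one for each direction around the cycle, and one that uses no edge of it. Hence $\|B_F^k\|\lesssim1$ for all $k$, and \eqref{BF} follows from $|z|\le1/(1+\delta/2)$.

\emph{Case (B).} Lemma \ref{ears}(3) gives $\|zB_F\|\le2gq/\sqrt\rho\le1/2$.

\emph{Part (ii).} Delete at most $g$ hyperedges of $F$ to obtain a forest. Apply \eqref{wood} to $B_F$, with $\mathcal J_1$ the part of $J_F$ on the deleted hyperedges. Two vertices of a forest are joined by at most one non-backtracking walk. Thus $\mathcal J_0\mathcal C$ is nilpotent, and for $|z|\le1$ the entries of $\mathcal CR$ have modulus at most $1$. It follows that $\|R\|\lesssim1$, and that the new matrix $\Psi$ has bounded dimension and bounded entries.

So $f(z)=\det\Psi=\det(I-zB_F)$ is bounded by a constant on the unit disk, and $f(0)=1$. By Jensen's formula it has boundedly many zeros in $|z|\le1/(1+\delta/4)$. Divide by the Blaschke product of these zeros in that disk and apply Harnack's inequality. This gives
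\[|f(z)|\ge c\min\big(1,\operatorname{dist}(z,f^{-1}(0))\big)^C\qquad(z\in\mathbb D_\delta).\]
The spectrum of $B_F$ is bounded, so this distance is at least $c/\log n$ at the points considered. Cramer's rule gives $\|\Psi^{-1}\|\lesssim1$, and \eqref{wood} gives \eqref{BF}.\qed

\begin{thebibliography}{99}\small
\bibitem{An} M. C. Angelini, F. Caltagirone, F. Krzakala, L. Zdeborov\'a. Spectral detection on sparse hypergraphs. Allerton Conference, 2015.
\bibitem{BBK} F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 56, 2020.
\bibitem{BN} F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{BLM} C. Bordenave, M. Lelarge, L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
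\bibitem{BT} J. Bourgain, L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. COLT, 2025.
\bibitem{ET} P. Erd\H os, P. Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{FM} Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? STOC, 2017.
\bibitem{FSZ} M. Fernandez V, L. Stephan, Y. Zhu. Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
\bibitem{Fr} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{GW} A. Gundert, U. Wagner. On eigenvalues of random complexes. arXiv:1411.4906.
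\bibitem{KR} A. Knowles, R. Rosenthal. Eigenvalue confinement and spectral gap for random simplicial complexes. arXiv:1509.02034.
\bibitem{Kr} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, P. Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci.} 110, 2013.
\bibitem{LR} S. Leibzirer, R. Rosenthal. Eigenvalues and spectral gap in sparse random simplicial complexes. arXiv:2202.00349.
\bibitem{Ma} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. STOC, 2014.
\bibitem{Mc} T. McKenzie. An Alon--Boppana bound for the non-backtracking operator. arXiv:2609.17529.
\bibitem{PZ} S. Pal, Y. Zhu. Community detection in the sparse hypergraph stochastic block model. \emph{Random Structures Algorithms} 59, 2021.
\bibitem{SM} L. Stephan, L. Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
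\bibitem{SZ} L. Stephan, Y. Zhu. Sparse random hypergraphs: Non-backtracking spectra and community detection. FOCS, 2022; arXiv:2203.07346.
\bibitem{Tao} T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155, 2013.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Wi} R. M. Wilson. Incidence matrices of $t$-designs. \emph{Linear Algebra Appl.} 46, 1982.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{norms}}\label{app}

\subsection{Counting walks}

A \emph{shape} of length $N$ is a sequence $\gamma=(x_0,e_1,\dots,e_N,x_N)$ of abstract vertex nodes and hyperedge nodes, up to renaming, with $x_{t-1}\ne x_t$. Its graph joins $e_t$ to $x_{t-1}$ and $x_t$. A \emph{labelling} maps the vertex nodes injectively to $V$, and the hyperedge nodes to $\cE$, not necessarily injectively, so as to give a walk. Set
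\[\operatorname{val}(\gamma)=\max_{x\in V}\ \sum_{\text{labellings with }x_0=x}\ \prod_{\text{hyperedge nodes }e}p_ew_e^2 .\]

Order the hyperedge nodes by first visit. A neighbor of such a node is \emph{old} if it is $x_0$ or is adjacent, in the graph of the whole shape, to an earlier node. Each hyperedge node has an old neighbor, namely the one from which it is first entered. Call the node \emph{closing} if it has at least two.

We record four statistics: the number $\chi$ of closing nodes, the number $h$ of other hyperedge nodes, the number $\tau$ of steps through closing nodes, and the number $\beta$ of times $t$ with $e_t=e_{t+1}$.

\begin{lemma}\label{count}
Let $N\le(\log n)^4/3$ and $\Theta=\Lambda^{28}$. For given $h,\chi,s$, the sum of $\operatorname{val}(\gamma)$ over the shapes of length $N$ with these values of $h,\chi$ and with $\tau+\beta+1\le s$ is at most $2\Theta^s\rho^h\kappa^\chi$.
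\end{lemma}

\begin{proof}
It suffices to treat $\tau+\beta+1=s$, without the factor $2$.

\emph{Number of shapes.} Deleting the closing nodes leaves a forest, because every other hyperedge node has exactly one old neighbor. Remove the $\tau$ closing steps from the walk, and cut it at the $\beta$ repetitions. This leaves $s$ pieces, possibly of length zero. Each is non-backtracking in the forest, so it is the path between its two ends. Call these $2s$ ends \emph{marks}.

The forest is the union of the paths between marks, so it can be rebuilt by inserting the marks one at a time. Each mark either starts a component or is attached by a path, specified by its foot and its length. This gives at most $(\log n)^8$ options per mark. At each cut we also record which closing node is used, if any. These data determine the shape, so there are at most $(\log n)^{20s}$ shapes.

\emph{Value of a shape.} Call a vertex node \emph{key} if it is a mark, has degree at least $3$ in the forest, or is adjacent in the forest to a node of degree at least $3$. All leaves are marks, so the degrees that exceed $2$ sum to at most $6s$. There are therefore at most $8s$ key vertices. They include all neighbors of closing nodes, which are marks.

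The non-closing hyperedge nodes of degree $2$ form chains, whose ends are key and whose inner vertices are not. A \emph{link} is such a chain or any other hyperedge node. On first entering a chain, the walk crosses it entirely, because the chain has no inner mark. Hence the order of first visit orders the links. A non-closing link contains exactly one key vertex that is $x_0$ or belongs to an earlier link. A closing link contains at least two.

Sum over the labels of the links in reverse order. By \eqref{growth}, a chain with $j$ hyperedges contributes at most $\Lambda\rho^j$ and introduces one key vertex. Any other non-closing node with $i$ new neighbors contributes at most $\Lambda\rho q^{i-1}$. A closing node with $i$ new neighbors contributes at most $\kappa q^i$, since it must contain two given distinct vertices. Thus $\operatorname{val}(\gamma)\le\Lambda^{8s}\rho^h\kappa^\chi$.
\end{proof}

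\begin{lemma}\label{mom}
Let $\be_1,\be_2,\dots$ be words of total length at most $(\log n)^4$, containing $\beta'$ pairs of equal consecutive letters in total. Let $\omega_i=\omega(\be_i)$; if $\be_i$ is a lasso, we also allow $\omega_i=\omega^\pm(\be_i)$. If some hyperedge occurs exactly once overall, then $\E\prod_i\omega_i=0$. In all cases,
\[\Big|\E\prod_i\omega_i\Big|\le2(4\sqrt\kappa)^{\beta'}\prod_{e\text{ occurring}}p_e.\]
\end{lemma}

\begin{proof}
Each $\omega_i$ is a product over the maximal runs of equal letters. A hyperedge that occurs once contributes $\xi_e-p_e$, which gives the first claim.

Consider a run of $j$ copies of $e$. If $\xi_e=0$, its factor has modulus at most $p_e^j$. If $\xi_e=1$, the modulus is at most $(4\sqrt\kappa)^{j-1}$. This is clear for $j=1$. For $j\ge2$, there are at most $2^j$ markings, each with at least $\lfloor j/2\rfloor$ virtual steps. So a hyperedge occurring $v\ge2$ times in $b$ runs contributes at most
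\[p_e(4\sqrt\kappa)^{v-b}+p_e^v\le(1+\sqrt\kappa)\,p_e(4\sqrt\kappa)^{v-b}\]
in expectation. The exponents $v-b$ sum to $\beta'$, and the factors $1+\sqrt\kappa$ have product at most $2$.
\end{proof}

In what follows, we expand traces over closed walks and group these by shape. A hyperedge visited at least twice carries a weight of modulus at most $w_e^2$. So, apart from the factor $2(4\sqrt\kappa)^{\beta'}$, a shape contributes at most $n\operatorname{val}(\gamma)$. A factor $M$ is expanded as $\sum_ep_eW_e$ and is given a hyperedge node of its own. This costs a factor $\Lambda$, since $w_e\le\Lambda w_e^2$.

\subsection{Proof of \eqref{n1} and \eqref{n4}}

Take $m=\lfloor\varepsilon\log n/(60\log\Lambda)\rfloor$, so that $\kappa\Theta^{2m}\le1/2$ and $n^{1/(2m)}\lesssim1$. For a random matrix or scalar, write $[Z]=(\E\|Z\|^{2m})^{1/(2m)}$. By Markov's inequality, $\|Z\|\lesssim[Z]$ with probability at least $1-n^{-2}$.

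In $\E\tr X_k^{2m}$ the walks have length $N=2mk$, and each hyperedge is visited between $2$ and $2m$ times. Thus $h\le mk$, $\tau\le2m\chi$ and $\beta<2m$. Lemmas \ref{count} and \ref{mom} give
\[\E\tr X_k^{2m}\le4nN\Theta^{2m}\rho^{mk}\sum_{\chi\ge0}(\kappa\Theta^{2m})^\chi.\]
Since $X_k$ is symmetric, we obtain
\begin{equation}\label{Xk}
[X_k]\lesssim\rho^{k/2},\quad\text{also when $\cE$ is replaced by any subfamily.}
\end{equation}

For $k\ge2$, color the members of $\cE$ independently with $1,2,0$, with probabilities $\frac1{2k},\frac1{2k},1-\frac1k$. A superscript denotes restriction to one color, and $\E'$ averages over colorings. A simple word is colored $(1,0,\dots,0,2)$ with a probability $1/c_k$ that does not depend on the word, and $c_k\le12k^2$. Also $\hJ_e\hC\hJ_f=\hJ_e\hS^*\hS\hJ_f$ for $e\ne f$. Therefore
\begin{equation}\label{decouple}
\bX_k=c_k\,\E'\,\hJ^{(1)}\hS^*X^{(0)}_{k-2}\hS\hJ^{(2)},\qquad X_k=c_k\,\E'\,X_1^{(1)}X_{k-2}^{(0)}X_1^{(2)}.
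\end{equation}
On \eqref{deg}, the first identity gives $\|\bX_k\|\lesssim\rho\,\E'\|X_{k-2}^{(0)}\|$. Now \eqref{n1} follows from \eqref{Xk} and Minkowski's inequality. For $k=1$, use $\bX_1=\hJ$.

In $\E\tr\hat A_k^{2m}$ all words are allowed. Every node is still visited at least twice, so $h\le mk-\tau/2$. Moreover $\beta<\beta'+2m$. Hence
\[\E\tr\hat A_k^{2m}\le4n(N+1)^2\Theta^{2m}\rho^{mk}\sum_{\tau,\beta'\ge0}(\Theta/\sqrt\rho)^\tau(4\Theta\sqrt\kappa)^{\beta'}.\]
The double sum is at most $4$ when $\rho\ge\Lambda^{60}$. This proves \eqref{n4}.

\subsection{Proof of \eqref{n2}}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}. Let $Z_e$ be independent centered $d_1\times d_2$ matrices with $\|Z_e\|\le b$, and let $\varsigma^2$ bound the norms of $\sum\E Z_eZ_e^*$ and $\sum\E Z_e^*Z_e$. Then
\[\mathbb P\Big(\Big\|\sum_eZ_e\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\varsigma^2+2bt/3}\Big).\]
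For $d_1,d_2\le n$, integration gives $[\sum_eZ_e]\lesssim\varsigma+b$.

Let $|U|$ denote the largest norm of a row of $U$, and let $I_e$ be the coordinate projection on $e$. Take $Z_e=(\xi_e-p_e)U_1^*W_eU_2$ with $U_1,U_2$ deterministic. We have $\|Z_e\|\le q^2|U_1||U_2|$, and
\[W_eU_iU_i^*W_e\preceq q^3|U_i|^2I_e,\qquad\sum_ep_eI_e\preceq\Lambda^3\rho I.\]
It follows that
\begin{equation}\label{bern}
[U_1^*X_1U_2]\lesssim\sqrt\rho\,\big(\|U_1\||U_2|+|U_1|\|U_2\|\big),\qquad[u^*X_1U_2]\lesssim\sqrt\rho\,\|u\||U_2|.
\end{equation}
In the second bound $u$ is a vector, and we may take $\varsigma^2=\sum\E\|Z_e\|^2$. Both bounds hold for subfamilies of $\cE$.

Now $\|D\|\le1$ and $|D|^2\le\max_x(M^2)_{xx}/\rho\le\Lambda^3\kappa$. This settles $k=1$. For $k\ge2$, fix the coloring in \eqref{decouple}, so that the three factors are independent, and put $U=X^{(0)}_{k-2}X^{(2)}_1D$. By \eqref{Xk}, $[U]\lesssim\rho^{(k-1)/2}$.

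Apply the second bound in \eqref{bern} to each row of $U$, conditionally on color $0$. Taking the maximum over the rows costs $n^{1/(2m)}\lesssim1$, so $[\,|U|\,]\lesssim\sqrt\kappa\rho^{(k-1)/2}$. The first bound in \eqref{bern}, conditionally on $U$, then gives $[DX_1^{(1)}U]\lesssim\sqrt\kappa\rho^{k/2}$. Averaging over colorings proves \eqref{n2}.

\subsection{Proof of \eqref{n3}}

From now on $m$ is a large constant. Write $Y_k=Y'+Y''$, where $Y''$ contains the lassos with $e_{k-1}=e_k$. Split the columns of $Y\in\{Y',Y''\}$ as $Y=(Y_+,\rho^{-1/2}Y_-)$, according to $\vec H$ and $V$. Then
\[Y_\pm Y_\pm^*=\sum_{\be,\mathbf f}\omega^\pm(\be)\,\omega^\pm(\mathbf f)\,W_\be W_{\mathbf f}^*,\]
where the sum is over pairs of lassos of the given kind, with $e_k=f_k$ for the sign $+$.

Consider $m$ such pairs in which no hyperedge occurs only once. For the sign $-$, they contain at most $h_-=mk$ distinct hyperedges. For the sign $+$, a hyperedge that ends $j\geq1$ of the pairs occurs at least $4j\ge2+2j$ times, so there are at most $h_+=m(k-1)$. Each hyperedge occurs at most $4m$ times. In both traces below we may therefore take $s=4m(\chi+1)$ in Lemma \ref{count}.

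For $Y''$ we have $\beta'=2m$. Hence $\E\tr(Y''_\pm Y''^*_\pm)^m\lesssim n\kappa^m\rho^{h_\pm}$.

For $Y'$, expand $\E\tr(M^2Y'_\pm Y'^*_\pm)^m$. The walk has $m$ blocks, each beginning with two $M$-steps and a lasso $\be$. We claim that each block contains the first visit to some closing node. Suppose that one does not. The second $M$-step of that block visits a new node. Whenever step $t$ of the block visits a new node, this node is non-closing, so $x_t$ is adjacent to no earlier node. Then $e_{t+1}$ is new as well, provided that $e_{t+1}\ne e_t$. By induction every letter of $\be$ is new, which is impossible for a lasso.

Thus $\chi\ge m$ and $h\le h_\pm+2m-\chi\le h_\pm+m$. Lemma \ref{count} bounds the expected trace by $\lesssim n\kappa^m\rho^{h_\pm+m}$.

For $m\ge2/\theta$, Markov's inequality now gives, with probability $1-O(n^{-2})$,
\[\|Y''\|\lesssim n^\theta\sqrt\kappa\,\rho^{(k-1)/2},\qquad\|MY'\|\lesssim n^\theta\sqrt\kappa\,\rho^{k/2}.\]
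Since $\|DY''\|\le\|Y''\|$ and $\|DY'\|\le\rho^{-1/2}\|MY'\|$, this proves \eqref{n3}.

\subsection{Proof of \eqref{n5}}

\emph{Fluctuations.} Put $U=X_kX_l-\E X_kX_l$ and expand $\E\tr(M^2UM^2U^*)^m$. There are $2m$ blocks, each made of two $M$-steps and $k+l$ further steps with a centered coefficient. A term vanishes unless every random hyperedge occurs at least twice and every block shares one with another block. The expected coefficient has modulus at most $4^m\prod p_e$, the product being over the distinct random hyperedges.

Delete the first $M$-node of each block. These $2m$ nodes have degree $2$, and at most $m$ components remain. So the shape has cyclomatic number at least $m+1$. That number is the sum, over the closing nodes, of the number of old neighbors minus one. Hence $\chi\ge m/q$ for every shape that has a labelling. Also $h\le m(k+l)+4m$, and we may take $s=4m(\chi+1)$.

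Since $\rho\le\Lambda$, the expected trace is $\lesssim n\kappa^{m/q}\rho^{m(k+l)}$. For large $m$, we get $\|MUM\|\le n^{-\varepsilon/(4q)}\rho^{(k+l)/2}$ with probability at least $1-n^{-2}$.

\emph{The mean.} The matrix $\E X_kX_l$ sums over pairs of simple words with the same letters, with coefficient $\prod p_e(1-p_e)$. It vanishes unless $k=l$. In that case $\tau=2\chi$ and $\beta\le1$. By Lemma \ref{count}, the shapes with $\chi\ge1$ contribute absolute row sums $\lesssim\kappa\rho^k$.

If $\chi=0$, the graph of the shape is a tree. The two halves of the walk are then paths from $x_k$ through the same hyperedges. So the second half retraces the first, except that its last vertex may be any element of $e_1\setminus\{x_1\}$.

The sum of all such retraced walks, over all words in $\cE^k$ and with coefficient $\prod_tp_{e_t}$, is exactly $\Sigma_k$. It differs from the contribution of $\chi=0$ in three ways. It includes retraced walks along simple words with $\chi\geq1$, which we have already bounded. It omits the factor $\prod(1-p_e)=1-O(k\kappa)$. Finally, it includes words that are not simple, and a step that reuses an earlier hyperedge has total weight at most $kq\kappa$.

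By \eqref{growth}, each of these errors has absolute row sums $\lesssim\kappa\rho^k$. The total error is a symmetric matrix, so $\|\E X_k^2-\Sigma_k\|\lesssim\kappa\rho^k$. This proves \eqref{n5}. A union bound over $k,l\le K$ completes the proof of Proposition \ref{norms}.\qed

\end{document}
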